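# Minimax Regret for Reinforcement Learning with Binary Segment Feedback: Three Segments Remove the Exponential Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under binary segment feedback, an episode of $H$ steps is cut into $m$ pieces and the learner receives one logistic bit per piece. For $d$-dimensional linear MDPs, Liu, Wang, Dalal, Mannor and Du (2026) proved regret bounds that grow like $\exp(Hr_{\max}/2m)$. Equal lengths minimize their bound, and they asked whether another segmentation can do better. We determine the minimax regret up to logarithmic factors when the number of episodes $K$ is large. With known transitions it is $d\sqrt{\Gamma K}$, where $\Gamma$ is an effective resistance defined by the permitted partitions. Unknown transitions add $r_{\max}dH^{3/2}\sqrt K$. For equal lengths, this closes the gap between the known upper and lower bounds. When the learner chooses the partition, the regret remains exponential in $H$ with two segments. For every $m\ge3$ and constant $r_{\max}$, it drops to $dH\sqrt{K/m}$ under known transitions. Random cuts achieve these rates, and inspecting the trajectory before cutting cannot improve them.

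## 1 Introduction

In many applications of reinforcement learning (RL), nobody can score individual actions, but an evaluator can approve or reject a stretch of behavior. Binary segment feedback models this situation (Du et al., 2025). Each segment of a trajectory produces a bit whose log-odds equal the total reward of that segment. A long segment can saturate the sigmoid, so its bit may carry exponentially little information.

Liu et al. (2026) studied this model in linear Markov decision processes (MDPs). Write $\bar r=r_{\max}$ for the reward bound, $\operatorname{sig}$ for the sigmoid, and $\alpha=1/\operatorname{sig}'(H\bar r/m)\asymp\exp(H\bar r/m)$. For $m$ equal segments and known transitions, they proved the lower bound $\Omega(d\sqrt{\alpha mK})$. Their upper bound is larger by at least a confidence radius $\nu(K)$, which is polynomial in $d$ and $H/m$. They also gave a bound for variable partitions and observed that equal lengths minimize it. This leaves the following question open: *how small can the regret be when the learner decides where to cut?*

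Three difficulties arise. (i) Every partition into $m$ pieces has a piece of length at least $H/m$, so an analysis that pays for every piece remains exponential. (ii) The usual analysis of posterior sampling loses a factor $\sqrt d$, and the logistic link causes further losses. (iii) The optimal algorithm of He et al. (2023) for unknown transitions uses monotone value estimates. Monotonicity fails when the reward estimate keeps changing.

Our contributions are as follows.

1. We assign a resistance $\Gamma$ to every family of permitted partitions, and compute it for fixed partitions and for every budget $m$ (Theorem 2). Its exponential dependence on $H$ disappears at $m=3$.
2. With known transitions, we obtain leading regret $\widetilde O(d\sqrt{\Gamma K})$ using one planning call per episode (Theorem 3). For equal lengths, this removes $\nu(K)$ from Theorem 1 of Liu et al.
3. We prove a matching lower bound that also covers partitions chosen from the realized features (Theorem 4).
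4. With unknown transitions, we show that the minimax regret is $\widetilde\Theta(d(\sqrt\Gamma+\bar rH^{3/2})\sqrt K)$ (Theorems 5 and 6). For constant $\bar r$, three bits per episode give the same rate as a known reward function, in polynomial time.

**Table 1.** Leading terms of the regret, without logarithms. Here $n_*=\min\{H,1+H\bar r\}$.

| Segmentation | Transitions | Upper bound of Liu et al. | Minimax regret (this paper) |
|---|---|---|---|
| $m$ equal segments | Known | at least $\nu(K)\,d\sqrt{\alpha mK}$ | $d\sqrt{\alpha mK}$ |
| Chosen, at most $2$ | Known | has a factor $\exp(H\bar r/4)$ | $d\exp(\lceil H/2\rceil\bar r/2)\sqrt K$ |
| Chosen, at most $m$, $m\ge3$ | Known | has a factor $\exp(H\bar r/2m)$ | $d\exp(\bar r/2)\,n_*\sqrt{K/\min\{m,n_*\}}$ |
| Each of the above | Unknown | adds $d^2H^2(\nu(K)/\sqrt\lambda+\bar r)\sqrt K$, equal lengths only | adds $\bar r\,dH^{3/2}\sqrt K$ |

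## 2 Related Work

### 2.1 RL with Coarse Reward Feedback

Efroni, Merlis and Mannor (2021) analyzed learning from the summed reward of a trajectory. Chatterji et al. (2021) considered one binary label per episode, with the probability of a positive label as the objective. Cassel et al. (2024) treated summed rewards in linear MDPs. They introduced the ensemble of perturbed rewards and the loose clipping that Section 6 uses. Du et al. (2025) and Liu et al. (2026) are the closest works to ours. Efroni, Merlis, Saha and Mannor (2021) and Kong and Yang (2022) studied limited reward queries at individual state-action pairs.

### 2.2 Linear Models and Experimental Design

Effective resistance governs estimation from pairwise comparisons (Hendrickx et al., 2019). The duality in our Lemma 1 is classical in electrical networks and in $c$-optimal design (Elfving, 1952). Our contribution is its use to characterize segmentation.

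Our analysis for known transitions uses the gap-normalized Gaussian width of Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). It also uses Le Cam's one-step estimator and the standard Hellinger analysis of maximum likelihood (Zhang, 2006). For linear bandits, efficient posterior sampling with optimal expected regret appears in the preprint arXiv:2612.40460. Lee et al. (2024) give sharp likelihood-based confidence sets for logistic models, and Bae and Lee (2026) obtain sharp dimension dependence in logistic contextual bandits.

For linear MDPs (Jin et al., 2020) with known rewards, He et al. (2023) attain the rate $dH^{3/2}\sqrt K$, which matches the lower bound of Zhou et al. (2021). We borrow their variance-weighted regression and their decomposition around $V^*$, which goes back to Azar et al. (2017). The uncertainty term in our weights comes from He et al. (2022) and Zhou and Gu (2022).

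## 3 Problem Formulation

### 3.1 Episodic Linear MDPs

The MDP has a measurable state space, a finite action set $\mathcal A$, horizon $H$, initial distribution $\rho$, kernels $P_h$ and reward function $r$.

**Assumption 1.** There is a known feature map $\psi$ into $\mathbb R^d$, with $\|\psi\|_2\le1$, such that:

- (R) $r=\psi^\top\theta^*$, where $|r|\le\bar r$ and $\|\theta^*\|_2\le\bar r\sqrt d$.
- (T) $P_h(\cdot\mid s,a)=\psi(s,a)^\top\mu_h(\cdot)$, where $\|\int U\,d\mu_h\|_2\le\sqrt d\,\sup|U|$ for every bounded $U$.

We write $\phi^\tau$ for the sum of the features along a trajectory $\tau$, and $\phi^\pi$ for its mean under a policy $\pi$.

### 3.2 Binary Feedback with Chosen Segments

A *segment* $e$ is an interval of $\{1,\dots,H\}$. Define
$$\phi_e=\sum_{h\in e}\psi(s_h,a_h),\qquad \kappa_e=\operatorname{sig}'(|e|\bar r).$$
Let $\mathcal F$ be a nonempty family of partitions of $\{1,\dots,H\}$ into segments. After seeing the trajectory, the learner selects $p\in\mathcal F$. For each $e\in p$ it then receives an independent label $y_e\sim\operatorname{Bernoulli}(\operatorname{sig}(\phi_e^\top\theta^*))$.

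The *standard families* are the families with a single partition, such as the equal-length one, and the families $\mathcal F_m$ of all partitions with at most $m\le H$ segments.

### 3.3 Learning Objective

Let $\pi^*$ be an optimal policy and put $\Delta(\pi)=(\phi^{\pi^*}-\phi^\pi)^\top\theta^*$. The regret is $\mathcal R(K)=\sum_{k=1}^K\Delta(\pi^k)$. The algorithms are given $K$ and a confidence level $\delta$, and use
$$\iota=\log\frac{4dHK(1+\bar r)}{\delta},\qquad\beta=C_0d\iota .$$
Here and below, $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order. The notation $\widetilde O$ hides powers of $\iota$.

## 4 The Resistance of a Segmentation Family

For $u\in\mathbb R^H$, let $u(e)=\sum_{h\in e}u_h$. Call $u$ a *profile* if its entries sum to $1$ and all its partial sums lie in $[0,1]$. Define
$$I(u)=\max_{p\in\mathcal F}\sum_{e\in p}\kappa_e\,u(e)^2,\qquad \Gamma(\mathcal F)=\frac1{\min_{u\text{ profile}}I(u)} .$$
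A profile describes how an adversary spreads one unit of value over the episode. The quantity $I(u)$ measures how much the best partition reveals about that unit.

The learner's counterpart is a *design of cost $\Gamma$*. It consists of a distribution $q$ on $\mathcal F$ and a real number $f_e$ for each segment with $q_e:=\Pr_{p\sim q}(e\in p)>0$, such that
$$\sum_ef_e\,x(e)=\sum_hx_h\ \ \text{for all }x\in\mathbb R^H,\qquad \sum_e\frac{f_e^2}{q_e\kappa_e}\le\Gamma,\qquad |f_e|\le\Gamma q_e\kappa_e.\tag{1}$$
Regard the segment $\{a+1,\dots,b\}$ as a wire from node $a$ to node $b$ with conductance $q_e\kappa_e$. Then $f$ is a unit flow from $0$ to $H$ with energy at most $\Gamma$.

**Lemma 1.** The least cost of a design is $\Gamma(\mathcal F)$, and $\Gamma(\mathcal F)\ge4$.

**Theorem 2.** The standard families have the following resistances.

1. If $\mathcal F=\{p\}$, then $\Gamma(\mathcal F)=\sum_{e\in p}1/\kappa_e$. For equal lengths this is $m\alpha$.
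2. $\Gamma(\mathcal F_2)\asymp\exp(\lceil H/2\rceil\bar r)$.
3. If $3\le m\le H$, then $\Gamma(\mathcal F_m)\asymp\exp(\bar r)\,n_*^2/\min\{m,n_*\}$.

In each case, an explicit design has cost $O(\Gamma(\mathcal F))$, and a nonnegative profile has $I(u)=O(1/\Gamma(\mathcal F))$.

The design in part 3 divides the episode into blocks of length about $1/\bar r$ and isolates up to $\lfloor(m-1)/2\rfloor$ of them at random. The long leftover pieces carry no flow, so their saturation costs nothing. With blocks of length one, we call this the *single-step design*. Its cost is at most $16\exp(\bar r)H^2/m$.

Two segments do not suffice because one cut cannot isolate the middle of an episode.

## 5 Binary Segment Feedback with Known Transitions

### 5.1 Algorithm `Flow-TS` and Regret Upper Bound

Given labeled segments $(e_i,\phi_i,y_i)$, the *pilot estimate* $\theta^0$ maximizes the log-likelihood, to within an additive $1$, over the convex set
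$$\{\theta:\ \|\theta\|_2\le\bar r\sqrt d,\ \ |\phi_i^\top\theta|\le|e_i|\bar r\ \text{ for all }i\}.$$
The associated covariance matrix is $\Sigma=\bar r^{-2}I+\sum_i\kappa_{e_i}\phi_i\phi_i^\top$.

**Algorithm 1 (`Flow-TS`).** Input a design $(q,f)$ and set $\hat\theta_1=0$. Phase $j=1,2,\dots$ starts with an empty data set and lasts $n_j=2^j$ episodes. The last phase is cut off at episode $K$.

1. In episode $k$, let $\Sigma_k$ be the covariance matrix of the current phase, and put
$$W_k=\Sigma_k/\beta+\sum_{i\text{ reliable}}\kappa_{e_i}\phi_i\phi_i^\top .$$
2. Draw $\xi_k\sim\mathcal N(0,C_1^2\iota W_k^{-1})$ and play $\pi^k\in\arg\max_\pi(\phi^\pi)^\top(\hat\theta_j+\xi_k)$.
3. Draw $p_k\sim q$ independently and store its labeled segments. Mark a new segment as *reliable* if $\|\phi_e\|_{\Sigma_k^{-1}}\le1/\beta$.
4. At the end of the phase, compute $\theta^0$ and $\Sigma$, and set
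$$M=\frac\Sigma\beta+\sum_{i\text{ reliable}}\operatorname{sig}'(\phi_i^\top\theta^0)\phi_i\phi_i^\top,\qquad \hat\theta_{j+1}=\theta^0+M^{-1}\sum_{i\text{ reliable}}\big(y_i-\operatorname{sig}(\phi_i^\top\theta^0)\big)\phi_i .$$

The algorithm calls the planning oracle of Liu et al. once per episode and solves $O(\log K)$ convex programs.

**Theorem 3.** Assume (R), and run Algorithm 1 with a design of cost $\Gamma$. With probability at least $1-\delta$,
$$\mathcal R(K)=\widetilde O\Big(d\sqrt{\Gamma K}+d^2(d+H\bar r)\Gamma\Big).$$

The labels of a phase are read only when the phase ends, so they remain independent given its features. Step 4 then makes the estimation error comparable to a Gaussian vector in any fixed seminorm. This is why $\xi_k$ needs only logarithmic inflation.

To quantify the gain for equal lengths, note that the radius of Liu et al. satisfies $\nu(K)\ge(H/m)^2(\bar r\sqrt{d\lambda}+d/\sqrt\lambda)^3/\lambda$, where $\lambda$ is their regularization parameter. For constant $\bar r$, this is $\Omega((H/m)^2d^{7/4})$ for every $\lambda$.

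### 5.2 Regret Lower Bound

**Theorem 4.** Let $d\ge2$, let $u$ be a profile, and let $K\ge d^2\max\{H^2,\bar r^{-2}\}/I(u)$. For every learner there is an MDP with known transitions, satisfying (R), on which
$$\mathbb E\,\mathcal R(K)\ge\frac{d-1}8\sqrt{\frac K{I(u)}} .$$
If $u\ge0$, the MDP can be chosen to satisfy (T) as well.

For large $K$, the minimax regret over linear MDPs is therefore $\widetilde\Theta(d\sqrt{\Gamma(\mathcal F)K})$ for every standard family. Over known MDPs with linear rewards, the same formula holds for every family.

This answers the question of Liu et al. Among *fixed* partitions into $m$ pieces, equal lengths are optimal by Theorem 2(1) and convexity. That agrees with their experiments, which reuse one partition in every episode. Varying the partition improves the regret exponentially once $m\ge3$. Finally, Theorem 4 allows the partition to depend on the features, whereas Algorithm 1 ignores them when cutting. Features thus save at most logarithmic factors in the worst case.

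## 6 Binary Segment Feedback with Unknown Transitions

### 6.1 Algorithm `Flow-LSVI` and Regret Upper Bound

Let $\theta_k^0$ and $\Sigma_k$ now be computed from all episodes before $k$. The algorithm forms candidate reward functions by one of three rules, each with a radius $b$.

- **(a) Optimism**, $b=\sqrt\beta$. Take all $\psi^\top\theta$ with $\|\theta-\theta_k^0\|_{\Sigma_k}\le b$.
- **(b) Sampling**, $b=\beta$. Take $\psi^\top\theta$ for $\theta=\theta_k^0$ and for $\lceil C_0\iota\rceil$ draws from $\mathcal N(\theta_k^0,\beta\Sigma_k^{-1})$. Discard draws with $\|\theta-\theta_k^0\|_{\Sigma_k}>b$.
- **(c) Step bonus**, $b=\sqrt\beta$, for the single-step design only. Take the one function $\psi^\top\theta_k^0+b\|\psi\|_{\Sigma_k^{-1}}$.

All candidates are divided by $\sigma_0=(H\bar r^2+\Gamma/H^2)^{1/2}$. We prepend a step $0$ with one state $s_0$, one action, a unit feature vector and transition $\rho$. All rewards are zero at that step. Put $B_h=2b(H+1-h)$, $B=B_0$ and $\gamma=K^{2/5}$. With $\psi_h^j=\psi(s_h^j,a_h^j)$, define
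$$\Lambda_h^k=B^{-2}I+\sum_{j<k}\sigma_{j,h}^{-2}\psi_h^j(\psi_h^j)^\top,\qquad \hat w_h^k(U)=(\Lambda_h^k)^{-1}\sum_{j<k}\sigma_{j,h}^{-2}\psi_h^j\,U(s_{h+1}^j).$$

**Algorithm 2 (`Flow-LSVI`).** In episode $k$:

1. For each candidate $\varrho$, set $V_{H+1}=0$. For $h=H,\dots,0$, set
$$Q_h=\operatorname{clip}_{[-B_h,B_h]}\Big(\varrho+\psi^\top\hat w_h^k(V_{h+1})+C_2\sqrt\beta\,\|\psi\|_{(\Lambda_h^k)^{-1}}\Big),\qquad V_h=\max_aQ_h .$$
2. Select the candidate with the largest $V_0(s_0)$, denote its values by $V_h^k$, and play its greedy policy.
3. Draw $p_k\sim q$ independently and collect the labels.
4. Put $z_{k,h}=\|\psi_h^k\|_{(\Lambda_h^k)^{-1}}$ and $\sigma_{k,h}^2=1+\hat v_{k,h}+\gamma z_{k,h}$, where
$$\hat v_{k,h}=\operatorname{clip}_{[0,B^2]}\Big((\psi_h^k)^\top\hat w_h^k\big((V_{h+1}^k)^2\big)-\big[\operatorname{clip}_{[-B,B]}(\psi_h^k)^\top\hat w_h^k(V_{h+1}^k)\big]^2\Big).$$

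**Theorem 5.** Under Assumption 1, run Algorithm 2 with a design of cost $\Gamma$ and with rule (a) or (c). With probability at least $1-\delta$,
$$\mathcal R(K)=\widetilde O\Big(d\sqrt{\Gamma K}+\bar r\,dH^{3/2}\sqrt K+\Gamma\cdot\operatorname{poly}(d,H,\bar r)\Big).$$
With rule (b), the same bound holds with first term $d^{3/2}\sqrt{\Gamma K}$.

With the designs of Section 4, rules (b) and (c) run in time polynomial in $d,H,K,|\mathcal A|$ and $\iota$. We make no such claim for rule (a).

The proof replaces monotonicity by a dichotomy. A candidate whose initial value is well above the optimum is already optimistic, and such candidates are rarely selected. For every other candidate, $V-V^*$ has small total variance on the past data. The term $\gamma z_{k,h}$ in the weights absorbs that variance.

### 6.2 Regret Lower Bound

**Theorem 6.** Let $\mathcal F$ be a standard family, $d\ge4$ and $H\ge2$. Suppose $K\ge Cd^2\max\{H^2,\bar r^{-2}\}\Gamma(\mathcal F)$ for a large absolute constant $C$. Every learner that does not know the transitions has, on some linear MDP,
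$$\mathbb E\,\mathcal R(K)=\Omega\Big(d\sqrt{\Gamma(\mathcal F)K}+\bar r\,dH^{3/2}\sqrt K\Big).$$

The second term is due to Zhou et al. (2021). We verify it under the present normalization in Appendix C.2.

Rule (a) is thus minimax optimal for every standard family. The efficient rule (c) is optimal for $\mathcal F_m$ whenever $m\ge3$ and $\bar r\ge(mH)^{-1/2}$. Indeed, the single-step design has cost $O(\Gamma(\mathcal F_m))$ if $\bar r\ge1$, and cost $O(\bar r^2H^3)$ in the rest of that range.

## 7 Conclusion and Future Work

One quantity, the resistance $\Gamma(\mathcal F)$, determines the worst-case cost of learning rewards from binary segment feedback. It is exponential in the segment length for a fixed partition or a single cut. Two random cuts make it polynomial in $H$.

We have not optimized the additive terms. With unknown transitions and equal lengths, our efficient rule loses $\sqrt d$ in the reward term. It also remains to be understood how much feature-dependent cuts help on particular instances.

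## Appendix A. Proofs for the Resistance

In all appendices, $\delta'=\delta/(30KH)$, so that $\log(1/\delta')\lesssim\iota$. Constants hidden in $\lesssim$ may depend on $C_0$ once it is fixed, but never on $C_1$ or $C_2$. The tools (D1)–(D5) are stated in Appendix D.

**Proof of Lemma 1.** The function $\sum_eq_e\kappa_eu(e)^2$ is linear in $q$ and convex in the profile $u$. By the minimax theorem, some $q$ satisfies
$$\min_u\sum_eq_e\kappa_eu(e)^2=1/\Gamma(\mathcal F).$$
Let $u$ be a minimizer. Clipping the partial sums of a vector to $[0,1]$ increases none of its absolute segment sums. Hence $u$ is also a minimizer on the whole hyperplane $\sum_hu_h=1$. It follows that $\sum_eq_e\kappa_eu(e)x(e)=0$ whenever $\sum_hx_h=0$.

Set $f_e=\Gamma(\mathcal F)q_e\kappa_eu(e)$. Applying the last identity to $x-(\sum_hx_h)u$ gives the first condition of (1). The second holds with equality. The third holds because $|u(e)|\le1$.

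Conversely, for a design of cost $\Gamma$ and any profile $u$, Cauchy–Schwarz gives $1=(\sum_ef_eu(e))^2\le\Gamma I(u)$. Finally, $u=(1,0,\dots,0)$ has $I(u)\le1/4$. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to exhibit a design and a profile whose bounds match. Suppose the segments of a partition $p^\circ$ all have $q_e>0$. Then $f_e=\mathbf 1\{e\in p^\circ\}$ is a design of cost $\sum_{e\in p^\circ}1/(q_e\kappa_e)$. We also use $\exp(-x)/4\le\operatorname{sig}'(x)\le\exp(-x)$ for $x\ge0$.

*Part 1.* Take $p^\circ=p$. Choose $u\ge0$ with $u(e)$ proportional to $1/\kappa_e$ for $e\in p$. Then $1/I(u)$ equals the cost.

*Part 2.* The fixed cut at $h_0=\lceil H/2\rceil$ has cost at most $2/\operatorname{sig}'(h_0\bar r)$. Let $u$ be the indicator of step $h_0$. In any partition in $\mathcal F_2$, the segment containing $h_0$ is a prefix or a suffix, so its length is at least $h_0$. Thus $I(u)\le\operatorname{sig}'(h_0\bar r)$.

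*Part 3.* Let $\ell=\min\{H,\lceil1/\bar r\rceil\}$. Let $p^\circ$ consist of $n=\lceil H/\ell\rceil\asymp n_*$ blocks of length at most $\ell$. Choose
$$t=\min\{n,\lfloor(m-1)/2\rfloor\}\ge\min\{m,n\}/4$$
distinct blocks uniformly at random, and cut at their endpoints. This produces at most $2t+1\le m$ segments. Each block has $q_e\ge t/n$ and $\kappa_e\ge\operatorname{sig}'(1+\bar r)$. The cost is therefore $\lesssim\exp(\bar r)n^2/\min\{m,n\}$. Taking $\ell=1$, so that $\kappa_e=\operatorname{sig}'(\bar r)$, gives the stated cost of the single-step design.

For the other direction take $u_h=1/H$. Then
$$I(u)\le H^{-2}\max_{p}\sum_{e\in p}|e|^2\exp(-|e|\bar r).$$

- If $\bar r\ge1$, each summand is $\lesssim\exp(-\bar r)$, so $I(u)\lesssim m\exp(-\bar r)/H^2$.
- If $1/H\le\bar r<1$, each summand is at most $\min\{\bar r^{-2},|e|/\bar r\}$, so $I(u)\le\min\{m,H\bar r\}/(H\bar r)^2$.
- If $\bar r<1/H$, then $I(u)\le1$.

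In each case $1/I(u)$ is at least a constant times the cost. ∎

## Appendix B. Proofs for Known Transitions

### B.1 Proof of the Regret Upper Bound

Let $\vartheta(x)=\arcsin\sqrt{\operatorname{sig}(x)}$, so that $\vartheta'=\frac12\sqrt{\operatorname{sig}'}$.

**Lemma B.1 (Pilot estimate).** Suppose the data come from at most $K$ episodes, possibly adaptively. With probability at least $1-\delta'$, after every episode,
$$\sum_i\big(\vartheta(\phi_i^\top\theta^0)-\vartheta(\phi_i^\top\theta^*)\big)^2\lesssim d\iota,\qquad\|\theta^0-\theta^*\|_\Sigma^2\le\beta .$$

*Proof.* Let $L$ be the log-likelihood and $A(\theta)=\sum_i(\vartheta(\phi_i^\top\theta)-\vartheta(\phi_i^\top\theta^*))^2$. Bernoulli laws with logits $x$ and $y$ have Hellinger affinity
$$\cos(\vartheta(x)-\vartheta(y))\le\exp\big(-\tfrac12(\vartheta(x)-\vartheta(y))^2\big).$$
For fixed $\theta$, the process $\exp(\frac12[L(\theta)-L(\theta^*)+A(\theta)])$ is therefore a supermartingale.

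Take a $1/(KH)$-net of the ball of radius $\bar r\sqrt d$. Its logarithmic size is $O(d\iota)$. By Ville's inequality and a union bound, $A(\theta)\le L(\theta^*)-L(\theta)+O(d\iota)$ on the net at all times. Both $L$ and $\sqrt A$ are $KH$-Lipschitz, and $L(\theta^0)\ge L(\theta^*)-1$. This gives the first claim with an absolute constant.

On $[-|e_i|\bar r,|e_i|\bar r]$ we have $\vartheta'\ge\frac12\sqrt{\kappa_{e_i}}$. Hence $\|\theta^0-\theta^*\|_\Sigma^2\le4A(\theta^0)+4d$, which is at most $\beta$ for large $C_0$. ∎

**Lemma B.2 (Comparison with a Gaussian).** Fix a seminorm $N$ and a completed phase $j$. Let $W$ be the matrix of Step 1 formed from all data of that phase. With probability at least $1-3\delta'$,
$$N(\hat\theta_{j+1}-\theta^*)\lesssim\sqrt\iota\ \mathbb E_{\zeta\sim\mathcal N(0,W^{-1})}N(\zeta).$$

*Proof.* Condition on all trajectories and partitions of the phase. The noises $\varepsilon_i=y_i-\operatorname{sig}(\phi_i^\top\theta^*)$ are then independent and centered, with variances $v_i=\operatorname{sig}'(\phi_i^\top\theta^*)\ge\kappa_{e_i}$. All sums below run over reliable segments. Put
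$$M_*=\Sigma/\beta+\sum_iv_i\phi_i\phi_i^\top\succeq W,\qquad a_i=M_*^{-1/2}\phi_i,\qquad Z=\sum_i\varepsilon_ia_i .$$
Then $\sum_iv_ia_ia_i^\top\preceq I$ and $\|a_i\|_2^2\le\beta\|\phi_i\|_{\Sigma^{-1}}^2\le1/\beta$.

*The linear term.* Let $N'$ be any seminorm and $w=\mathbb EN'(g)$, where $g\sim\mathcal N(0,I)$. Conditioning on the component of $g$ along $x$ and applying Jensen's inequality gives
$$N'(x)\le2w\|x\|_2 .\tag{2}$$
Let $S=\sum_i\varepsilon_i^2a_ia_i^\top$. We have $\mathbb ES\preceq I$ and
$$\mathbb E\|S-\mathbb ES\|_F^2\le\sum_iv_i\|a_i\|_2^4\le d/\beta\le1 ,$$
so $\mathbb E\|S\|\le2$. Let $g_i$ be independent standard Gaussians. Symmetrization and (D4) yield
$$\mathbb EN'(Z)\lesssim\mathbb EN'\Big(\sum_ig_i\varepsilon_ia_i\Big)\le w\,\mathbb E\|S\|^{1/2}\lesssim w .$$
By (2), $N'$ is a supremum of linear forms of norm at most $2w$. Apply (D3) with variance bound $4w^2$ and increment bound $2w/\sqrt\beta$. With probability at least $1-\delta'$,
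$$N'(Z)\lesssim\sqrt\iota\,w.\tag{3}$$
For the Euclidean norm, this gives $\|Z\|_2\lesssim\sqrt\beta$.

*The remainder.* Let $z=\theta^0-\theta^*$. By Lemma B.1, reliable segments satisfy $|\phi_i^\top z|\le\beta^{-1/2}$. By (D5) and the first claim of that lemma,
$$\sum_iv_i(\phi_i^\top z)^2\lesssim\beta,\qquad\big\|M_*^{1/2}M^{-1}M_*^{1/2}-I\big\|\le2\beta^{-1/2}.$$
Taylor's theorem at $\phi_i^\top\theta^0$ gives
$$M(\hat\theta_{j+1}-\theta^*)=M_*^{1/2}Z+\Sigma z/\beta+\sum_it_i\phi_i,\qquad|t_i|\lesssim v_i(\phi_i^\top z)^2 .$$
The last two terms satisfy
$$\|\Sigma z/\beta\|_{M_*^{-1}}^2\le\|z\|_\Sigma^2/\beta\le1,\qquad\Big\|\sum_it_i\phi_i\Big\|_{M_*^{-1}}^2\le\sum_i\frac{t_i^2}{v_i}\lesssim1 .$$
Therefore $\|M_*^{1/2}(\hat\theta_{j+1}-\theta^*)-Z\|_2\lesssim1+\beta^{-1/2}\|Z\|_2\lesssim1$.

Now apply (2) and (3) to $N'(x)=N(M_*^{-1/2}x)$. Since $M_*\succeq W$, (D4) gives $w\le\mathbb EN(\zeta)$. ∎

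In the rest of this subsection, $\mathbb E_k$ conditions on the history before $\xi_k$ is drawn.

**Lemma B.3 (Exploration cost).** In a phase with $n$ episodes, with probability at least $1-2\delta'$,
$$\sum_k\mathbb E_k[(\phi^{\pi^k})^\top\xi_k]\le G(n):=CC_1\sqrt\iota\Big(\beta\sqrt{\Gamma n}+\beta^2(\beta+H\bar r)\Gamma\Big),$$
where $C$ is an absolute constant.

*Proof.* By (1), $\phi^\tau=\sum_ef_e\phi_e$ for every trajectory. Since $p_k$ is drawn independently,
$$\mathbb E_k[(\phi^{\pi^k})^\top\xi_k]\le\mathbb E_k\big[\|\xi_k\|_{W_k}Y_k\big],\qquad Y_k=\sum_{e\in p_k}\frac{|f_e|}{q_e}\|\phi_e\|_{W_k^{-1}} .$$
Define
$$\chi_k=\sum_{e\in p_k}\frac{f_e^2}{q_e^2\kappa_e},\qquad X_k=\sum_{e\in p_k}\kappa_e\|\phi_e\|_{\Sigma_k^{-1}}^2,\qquad X_k'=\sum_{e\in p_k\text{ reliable}}\kappa_e\|\phi_e\|_{W_k^{-1}}^2,$$
and $\bar X_k=\min\{1,X_k+X_k'\}$. Then $\mathbb E_k\chi_k\le\Gamma$ by (1), and $\sum_k\mathbb E_k\bar X_k\lesssim\beta$ by (D1) and (D2).

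The reliable segments contribute at most $\sqrt{\chi_kX_k'}$ to $Y_k$. An unreliable segment contributes at most
$$\Gamma\kappa_e\sqrt\beta\,\|\phi_e\|_{\Sigma_k^{-1}}\le\Gamma\beta^{3/2}\kappa_e\|\phi_e\|_{\Sigma_k^{-1}}^2 .$$
Also, $Y_k\le\Gamma\sqrt\beta H\bar r$ always. Using this last bound when $X_k+X_k'>1$, we obtain
$$Y_k\le\sqrt{\chi_k\bar X_k}+\Gamma\sqrt\beta(\beta+H\bar r)\bar X_k .$$
Cauchy–Schwarz now gives $\sum_k\mathbb E_kY_k\lesssim\sqrt{\Gamma n\beta}+\Gamma\beta^{3/2}(\beta+H\bar r)$.

Finally, $\|\xi_k\|_{W_k}=C_1\sqrt\iota\,\|g\|_2$ for a standard Gaussian vector $g$, and $\mathbb E(\|g\|_2-\sqrt\beta)_+\le1/K$. Split $\|g\|_2$ at $\sqrt\beta$, and use the deterministic bound on $Y_k$ for the excess. ∎

**Proof of Theorem 3.** Put $x_\pi=\phi^\pi-\phi^{\pi^*}$, and define
$$N_\epsilon(z)=\sup_\pi\frac{|x_\pi^\top z|}{\Delta(\pi)+\epsilon},\qquad\Phi(\xi)=\sup_\pi\big(x_\pi^\top\xi-2\Delta(\pi)\big).$$
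Then $N_\epsilon$ is a seminorm, and $\Phi$ is convex and nonnegative. Define the deterministic sequence
$$\epsilon_1=16H\bar r,\qquad\epsilon_{j+1}=\epsilon_j/4+G(n_j)/n_j .$$
Work on the events of Lemmas B.2 and B.3, taking $N=N_{\epsilon_{j+1}}$ in phase $j$.

We show by induction that $N_{\epsilon_j}(\hat\theta_j-\theta^*)\le1/8$. This holds for $j=1$ because $\Delta\le2H\bar r$. If it holds for $j$, then every $\pi$ satisfies
$$-2\Delta(\pi)-\epsilon_j/8\le x_\pi^\top\hat\theta_j\le-\Delta(\pi)/2+\epsilon_j/8 .$$
The choice of $\pi^k$ therefore implies $\Phi(\xi_k)+\Delta(\pi^k)/2\le x_{\pi^k}^\top\xi_k+\epsilon_j/4$. Since $\mathbb E_k\xi_k=0$, summing over the $n\le n_j$ episodes of the phase gives
$$\sum_k\mathbb E_k\Phi(\xi_k)+\frac12\sum_k\mathbb E_k\Delta(\pi^k)\le G(n)+\frac{n_j\epsilon_j}4.\tag{4}$$

Suppose the phase is completed, and let $\xi\sim\mathcal N(0,C_1^2\iota W^{-1})$. Because $W\succeq W_k$, (D4) and (4) give $\mathbb E_\xi\Phi(\xi)\le\epsilon_{j+1}$. Moreover,
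$$|x_\pi^\top\xi|\le2\Delta(\pi)+\Phi(\xi)+\Phi(-\xi),$$
so $\mathbb E_\xi N_{\epsilon_{j+1}}(\xi)\le4$. Lemma B.2 gives $N_{\epsilon_{j+1}}(\hat\theta_{j+1}-\theta^*)\lesssim1/C_1$. For large $C_1$, this completes the induction.

Since $n_{j+1}\epsilon_{j+1}=n_j\epsilon_j/2+2G(n_j)$, every phase that starts has $n_j\epsilon_j\le32H\bar r+4G(K)$. Summing (4) over the $O(\iota)$ phases gives $\sum_k\mathbb E_k\Delta(\pi^k)\lesssim\iota\,(G(K)+H\bar r)$. By (D2), the same bound holds for $\mathcal R(K)$. The total failure probability is at most $7K\delta'\le\delta$. ∎

### B.2 Proof of the Regret Lower Bound

Both lower bounds use Assouad's argument in the following form. Let instances be indexed by sign vectors $\eta$. Suppose that flipping any one sign changes the law of the history by KL divergence at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Consequently, any weighted fraction of wrong guesses of a given sign has mean at least $1/4$ under uniform $\eta$.

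**Proof of Theorem 4.** We adapt the hypercube instance of Liu et al. by weighting step $h$ with $u_h$. Put
$$\epsilon=\frac1{4\sqrt{KI(u)}}\le\frac{\min\{1/H,\bar r\}}{4d}.$$

First let $u\ge0$. The state is the step index, and $\mathcal A=\{\pm1\}^{d-1}$. With $u_{H+1}=0$ and $\eta\in\{\pm1\}^{d-1}$, set
$$\psi(h,a)=d^{-1/2}(u_ha,\,1),\qquad\theta^*=\sqrt d\,\big(\epsilon\eta,\ \bar r-(d-1)\epsilon\big).$$
All rewards lie in $[\bar r-2d\epsilon,\bar r]$, and (R) holds. Condition (T) holds when the last coordinate of $\mu_h$ is $\sqrt d$ times the point mass at $h+1$ and the other coordinates vanish.

The logit of a segment $e$ lies within $1/2$ of $|e|\bar r$, where $\operatorname{sig}'\le2\kappa_e$. Flipping one sign changes this logit by at most $2\epsilon|u(e)|$. By (D5), one episode contributes divergence at most $4\epsilon^2I(u)=1/(4K)$, whichever partition is selected. The learner's own choices contribute nothing in the chain rule. Assouad's argument therefore applies.

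The regret equals $2\epsilon\sum_{k,i,h}u_h\mathbf 1\{a_{h,i}^k\ne\eta_i\}$. Its average over $\eta$ is at least $\epsilon K(d-1)/2$, as claimed.

For a signed profile, let the state also store the first action of the episode, and use that action in $\psi$ at every step. Since $|u_h|\le1$, condition (R) and the divergence bound still hold. The regret is now $2\epsilon\sum_{k,i}\mathbf 1\{a_{1,i}^k\ne\eta_i\}$, and the same conclusion follows. ∎

## Appendix C. Proofs for Unknown Transitions

### C.1 Proof of the Regret Upper Bound

Until the end of this subsection, rewards, values and gaps $\Delta$ are divided by $\sigma_0$. True returns are then bounded by $\sqrt H$, and candidate rewards are bounded by $2b$.

We write $\mathsf{poly}$ for any quantity at most $C(dH\iota(1+\bar r))^C$, where $C$ is a constant that may depend on $C_2$. We may assume that $K$ exceeds any fixed $\mathsf{poly}$. Otherwise the trivial bound $2H\bar rK$ on the original regret proves the theorem. Here $\mathbb E_k$ conditions on everything up to the choice of $\pi^k$.

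**Reward error.** Define
$$u_k(\tau)=\sigma_0^{-1}\sum_e|f_e|\,\|\phi_e\|_{\Sigma_k^{-1}},$$
which is nonincreasing in $k$. On the event of Lemma B.1, every candidate $\varrho$ of episode $k$ and every trajectory $\tau$ satisfy
$$\Big|\sum_h(\varrho-r)(s_h,a_h)\Big|\le2b\,u_k(\tau).\tag{5}$$
For rules (a) and (b), this follows from $\phi^\tau=\sum_ef_e\phi_e$. For rule (c), it follows because $f$ is the indicator of the single steps.

Call a candidate *optimistic* if the value of $\pi^*$ under it is at least the true value of $\pi^*$. Rules (a) and (c) always provide one on this event. Under rule (b), a draw is optimistic with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.15$. It is discarded with probability at most $d/\beta\le0.05$. Hence every episode has an optimistic candidate, except with probability $K\delta'$.

Define $\chi_k$ and $X_k$ as in Lemma B.3, using the present $\Sigma_k$. Then $\sigma_0\mathbb E_ku_k(\tau^k)$ is the conditional mean of
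$$\sum_{e\in p_k}\frac{|f_e|}{q_e}\|\phi_e\|_{\Sigma_k^{-1}}\le\min\big\{\sqrt{\chi_kX_k},\ \Gamma H\bar r\big\}.$$
Also $X_k\le(H\bar r)^2$, and $\sum_k\mathbb E_k\min\{1,X_k\}\lesssim\beta$ by (D1) and (D2). It follows that
$$\sigma_0\sum_k\mathbb E_ku_k(\tau^k)\lesssim\min\Big\{\sqrt{\Gamma K\beta}+\Gamma H\bar r\beta,\ \ (1+H\bar r)\sqrt{\Gamma K\beta}\Big\}.\tag{6}$$

**Transition bonuses.** Let $y=z_{k,h}/\sigma_{k,h}$. Then $y^2\le B/\gamma\le1$, so (D1) gives $\sum_ky^2\lesssim\beta$ for each $h$. The identity $z^2=y^2(1+\hat v+\gamma z)$ implies $z\le y\sqrt{1+\hat v}+\gamma y^2$. For every set $T$ of episodes we thus have
$$\sum_{k\in T}\sum_hz_{k,h}\lesssim\Big(H\beta\sum_{k\in T}\sum_h(1+\hat v_{k,h})\Big)^{1/2}+H\beta\gamma\le\mathsf{poly}\cdot\big(\sqrt{|T|}+\gamma\big).\tag{7}$$
Put $\ell_k=\mathbb E_k[u_k(\tau^k)+\sum_hz_{k,h}]$. Since $\sqrt\Gamma\le H\sigma_0$, the bounds (6), (7) and (D2) give
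$$\sum_k\ell_k\le\mathsf{poly}\cdot\sqrt K.\tag{8}$$

**Regression error.** For $h\ge1$, all computed value functions lie in the class $\mathcal V$ of functions
$$\max_a\operatorname{clip}_{[-B_h,B_h]}\big(\psi^\top w+\|\psi\|_A+\|\psi\|_{A'}\big),\qquad\|w\|_2,\|A\|,\|A'\|\le K\cdot\mathsf{poly}.$$
Discretize the $O(d^2)$ parameters and use $|\|\psi\|_A-\|\psi\|_{A'}|\le\|A-A'\|^{1/2}$. This gives a $1/K$-cover of $\mathcal V$ in the supremum norm, of logarithmic size $\mathsf{poly}$.

Let $\mathbb V_{j,h}(U)$ be the variance of $U$ under $P_h(\cdot\mid s_h^j,a_h^j)$. Define the seminorm
$$J_h^k(U)=\Big\|\hat w_h^k(U)-\int U\,d\mu_h\Big\|_{\Lambda_h^k},$$
so that $|\psi^\top\hat w_h^k(U)-P_hU|\le J_h^k(U)\,\|\psi\|_{(\Lambda_h^k)^{-1}}$.

**Lemma C.1.** With probability at least $1-12H\delta'$, the following hold for all $k$, $h$ and $U\in\mathcal V$, where $D=U-V_{h+1}^*$.

1. $J_h^k(U)+J_h^k(U^2)\le\mathsf{poly}$.
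2. $J_h^k(V_{h+1}^*)\lesssim\sqrt\beta\,\big(1+\gamma^{-2}\sum_{j<k}(\mathbb V_{j,h}(V_{h+1}^*)-2\sigma_{j,h}^2)_+\big)$.
3. $J_h^k(D)\lesssim\sqrt d+\mathsf{poly}\cdot\gamma^{-2}\big(1+\sum_{j<k}\mathbb V_{j,h}(D)\big)$.
4. $\sum_{j<k}\mathbb V_{j,h}(D)\lesssim\sum_{j<k}\mathbb E_j\mathbb V_{j,h}(D)+\mathsf{poly}$, where $D$ is held fixed inside $\mathbb E_j$.

*Proof.* Fix $h$ and omit it from the notation. For a fixed function $F$ with $|F|\le2B$, let $\eta_j$ be $F(s_{h+1}^j)$ minus its conditional mean. Put $S_k=\sum_{j<k}\sigma_j^{-2}\psi^j\eta_j$. Then
$$J^k(F)\le\|S_k\|_{(\Lambda^k)^{-1}}+2\sqrt d .$$

Take a net of the ball of radius $B$ at resolution $1/(4\sqrt{K+1})$. Its logarithmic size is $\lesssim\beta$. We have $B^{-2}I\preceq\Lambda^k\preceq(K+1)I$. Approximating the maximizer of $a^\top S_k$ over $\|a\|_{\Lambda^k}\le3/4$ therefore gives a net point $a$ with
$$\|a\|_{\Lambda^k}\le1,\qquad a^\top S_k\ge\tfrac12\|S_k\|_{(\Lambda^k)^{-1}} .$$
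Any $a$ with $\|a\|_{\Lambda^k}\le1$ satisfies $|a^\top\psi^j|\le z_j$ for all $j<k$.

For each net point, apply (D2) to the martingale differences $\sigma_j^{-2}(a^\top\psi^j)\eta_j\mathbf 1\{|a^\top\psi^j|\le z_j\}$. These are bounded by $4B/\gamma$. For fixed $0<\lambda\le\gamma/(4B)$ and $t\ge0$, with probability at least $1-\delta'\exp(-t)$, every $k$ satisfies
$$J^k(F)\lesssim\sqrt d+\frac{\beta+t}\lambda+\lambda\sup_{\|a\|_{\Lambda^k}\le1}\sum_{j<k}\frac{(a^\top\psi^j)^2}{\sigma_j^4}\mathbb V_j(F).\tag{9}$$
Inside the supremum we have both $\sum_j(a^\top\psi^j)^2/\sigma_j^2\le1$ and $(a^\top\psi^j)^2/\sigma_j^4\le\gamma^{-2}$.

For claim 2, use (9) with $t=0$ and $\lambda=\sqrt\beta$, and write $\mathbb V_j\le2\sigma_j^2+(\mathbb V_j-2\sigma_j^2)_+$. For the other claims, first let $U$ range over the cover, and let $t$ be its logarithmic size. Claim 1 follows from (9) with $\lambda=1$, applied to $U$ and $U^2/B$. Claim 3 follows with $\lambda=\beta+t$. These values of $\lambda$ are admissible because $K$ is large. Claim 4 follows from (D2).

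To pass from the cover to $\mathcal V$, note that $\sup|F|\le1/K$ implies $J^k(F)\lesssim1$ and $\mathbb V_j(F)\le K^{-2}$. ∎

Claim 1 implies
$$|\hat v_{k,h}-\mathbb V_{k,h}(V_{h+1}^k)|\le\mathsf{poly}\cdot z_{k,h}.\tag{10}$$

For a candidate $\varrho$ of episode $k$, define $\epsilon_h=Q_h-\varrho-P_hV_{h+1}$ and $D_h=V_h-V_h^*$. We write $D_0$ for $D_0(s_0)$, and put
$$\operatorname{err}(\tau)=\sum_h(\varrho-r+\epsilon_h)(s_h,a_h).$$
A superscript $k$ refers to the selected candidate. Since $|\varrho+P_hV_{h+1}|\le B_h$, the error $\epsilon_h$ lies between $0$ and its unclipped value. Claim 1 therefore gives
$$|\epsilon_h|\le\mathsf{poly}\cdot\|\psi\|_{(\Lambda_h^k)^{-1}}.\tag{11}$$

**Lemma C.2.** For every $k$,
$$\Delta(\pi^k)+D_0^k=\mathbb E_k\operatorname{err}^k(\tau^k)\le\mathsf{poly}\cdot\ell_k.\tag{12}$$
For every candidate of episode $k$, held fixed, and every $j\le k$,
$$\mathbb E_j\sum_h\mathbb V_{j,h}(D_{h+1})\le\mathsf{poly}\cdot\big(\Delta(\pi^j)+\ell_j+(D_0)_+\big).\tag{13}$$

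*Proof.* Along a fresh trajectory of $\pi^j$, let $g=\sum_h(V_h-Q_h)\ge0$ and $g^*=\sum_h(V_h^*-Q_h^*)\ge0$. Then $\mathbb Eg^*=\Delta(\pi^j)$. Telescoping gives
$$\Xi:=\sum_h\big(D_{h+1}(s_{h+1})-P_hD_{h+1}(s_h,a_h)\big)=g-g^*+\operatorname{err}-D_0 .$$
By (5), (11) and the monotonicity of the covariance matrices, $\mathbb E|\operatorname{err}|\le\mathsf{poly}\cdot\ell_j$. Also $\mathbb E\,\Xi=0$. For the selected candidate and $j=k$ we have $g=0$, which proves (12).

The left side of (13) equals $\mathbb E\,\Xi^2$, and $|\Xi|\le4B(H+1)$. Since $\Xi$ is centered and $g\ge0$,
$$\mathbb E|\Xi|=2\,\mathbb E(-\Xi)_+\le2\big(\Delta(\pi^j)+\mathbb E|\operatorname{err}|+(D_0)_+\big).$$
This proves (13). ∎

**Lemma C.3 (Optimism).** For every $k$ we have $D_0^k\ge0$. Moreover, every candidate of episode $k$ with $D_0\le K^{-1/3}$ satisfies
$$0\le\epsilon_h\le2C_2\sqrt\beta\,\|\psi\|_{(\Lambda_h^k)^{-1}}\qquad\text{for all }h.\tag{14}$$

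*Proof.* Suppose $D_0^j\ge0$ for all $j<k$. By (8), (12), (13) and (D2),
$$\sum_{j<k}\Big(\Delta(\pi^j)+D_0^j+\sum_h\mathbb V_{j,h}(D_{h+1}^j)\Big)\le\mathsf{poly}\cdot\sqrt K.\tag{15}$$
By (10),
$$\mathbb V_{j,h}(V_{h+1}^*)\le2\hat v_{j,h}+\mathsf{poly}\cdot z_{j,h}+2\mathbb V_{j,h}(D_{h+1}^j).$$
The sum in Lemma C.1(2) is thus at most $\mathsf{poly}\cdot\sqrt K\le\gamma^2$. Hence $J_h^k(V_{h+1}^*)\lesssim\sqrt\beta$.

Now take a candidate with $D_0\le K^{-1/3}$. Lemma C.1(4), (8), (13) and (15) give
$$\sum_{j<k}\mathbb V_{j,h}(D_{h+1})\le\mathsf{poly}\cdot K^{2/3}.$$
Since $\gamma^2=K^{4/5}$ and $K$ is large, Lemma C.1(3) gives $J_h^k(D_{h+1})\lesssim\sqrt d$. So $J_h^k(V_{h+1})\lesssim\sqrt\beta$, with a constant independent of $C_2$. Choosing $C_2$ above that constant proves (14).

Finally, consider an optimistic candidate. Either it has $D_0>K^{-1/3}$, or (14) holds for it. In the second case, backward induction shows that $V_0(s_0)$ is at least the value of $\pi^*$ under that candidate, so $D_0\ge0$. In both cases the selection rule gives $D_0^k\ge0$. ∎

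**Proof of Theorem 5.** By Lemma C.3, inequality (15) holds for the sum over all $K$ episodes. The predictable set $T=\{k:D_0^k>K^{-1/3}\}$ therefore has size at most $\mathsf{poly}\cdot K^{5/6}$. In (12), use (5) for the reward error, (14) outside $T$, and (11) on $T$. This gives
$$\sum_k\Delta(\pi^k)\le2b\sum_k\mathbb E_ku_k(\tau^k)+2C_2\sqrt\beta\sum_{k,h}\mathbb E_kz_{k,h}+\mathsf{poly}\sum_{k\in T}\sum_h\mathbb E_kz_{k,h}.\tag{16}$$
By (7) and (D2), the last term is at most $\mathsf{poly}\cdot K^{5/12}\le\sqrt K$.

For the middle term, note that
$$\sum_h\big(V_{h+1}^*(s_{h+1})-P_hV_{h+1}^*(s_h,a_h)\big)=g^*+\sum_hr(s_h,a_h)-V_0^*(s_0).$$
Taking second moments gives $\mathbb E_k\sum_h\mathbb V_{k,h}(V_{h+1}^*)\le8H+\mathsf{poly}\cdot\Delta(\pi^k)$. By (10),
$$\hat v_{k,h}\le2\mathbb V_{k,h}(V_{h+1}^*)+2\mathbb V_{k,h}(D_{h+1}^k)+\mathsf{poly}\cdot z_{k,h}.$$
Together with (7), (15) and (D2), these bounds give
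$$\sum_{k,h}(1+\hat v_{k,h})\lesssim KH+\mathsf{poly}\cdot\sqrt K\lesssim KH .$$
Then (7) and (D2) yield $\sum_{k,h}\mathbb E_kz_{k,h}\lesssim H\sqrt{\beta K}$.

Insert this bound and (6) into (16), and multiply by $\sigma_0\le\bar r\sqrt H+\sqrt\Gamma/H$. In the original units,
$$\mathcal R(K)=O\Big(b\sqrt{\beta\Gamma K}+\beta\bar rH^{3/2}\sqrt K+b\beta H\bar r\,\Gamma\Big).$$
Substituting $b$ proves both claims. Outside Lemma C.1, we applied (D2) to five sequences. The total failure probability is at most $(11+K+12H)\delta'\le\delta$. ∎

### C.2 Proof of the Regret Lower Bound

**Proof of Theorem 6.** The first term follows from Theorems 2 and 4. For the second, we use a two-state form of the instance of Zhou et al. (2021).

The episode starts in state $0$, which pays nothing. State $1$ is absorbing and pays $\bar r$. Let $\mathcal A=\{\pm1\}^{d-2}$, $\epsilon=1/(8\sqrt{HK})$ and $c=3/(8H)$. For sign vectors $\eta_h\in\{\pm1\}^{d-2}$, set
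$$\psi(0,a)=\Big(\frac a{\sqrt{2d}},\frac1{\sqrt2},0\Big),\qquad\psi(1,a)=(0,0,1),\qquad\theta^*=(0,0,\bar r),$$
$$\mu_h(1)=\big(\sqrt{2d}\,\epsilon\eta_h,\ \sqrt2c,\ 1\big),\qquad\mu_h(0)=\big(-\sqrt{2d}\,\epsilon\eta_h,\ \sqrt2(1-c),\ 0\big).$$
Since $K\ge d^2H$, the probability of leaving state $0$ is $c+\epsilon a^\top\eta_h\in[\frac1{4H},\frac1{2H}]$. For $|U|\le1$, we have $\|\int U\,d\mu_h\|_2^2\le8d^2\epsilon^2+3\le d$. Thus Assumption 1 holds.

Every policy stays in state $0$ throughout with probability at least $1/2$. Hence $V_{h+1}^*(1)-V_{h+1}^*(0)\ge\bar rH/4$ for $h\le H/2$. Summing the action gaps gives
$$\mathcal R(K)\ge\frac{\bar rH\epsilon}4\sum_k\sum_{h\le H/2}\sum_i\mathbf 1\{\pi_h^k(0)_i\ne\eta_{h,i}\}.$$

Given the trajectory and the partition, the labels have the same law in every instance. Flipping one sign therefore changes the law of the history by divergence at most $K\cdot8H(2\epsilon)^2=1/2$. By Assouad's argument, the average regret is at least
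$$\bar rH\epsilon K\lfloor H/2\rfloor(d-2)/16=\Omega(\bar r\,dH^{3/2}\sqrt K).$$
The larger of the two lower bounds is at least half their sum. ∎

## Appendix D. Technical Tools

**(D1) Elliptical potential.** If $A_1\succ0$ and $A_{k+1}\succeq A_k+\sum_ix_{k,i}x_{k,i}^\top$, then
$$\sum_{k\le n}\min\Big\{1,\sum_i\|x_{k,i}\|_{A_k^{-1}}^2\Big\}\le2\log\frac{\det A_{n+1}}{\det A_1}.$$
This follows from $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, and from $\min\{1,x\}\le2\log(1+x)$.

**(D2) Freedman's inequality** (Freedman, 1975). Let $X_j$ be martingale differences with $|X_j|\le c$, and fix $0<\lambda\le1/c$. With probability at least $1-\delta$, for all $n$,
$$\sum_{j\le n}X_j\le\lambda\sum_{j\le n}\mathbb E[X_j^2\mid\text{past}]+\frac{\log(1/\delta)}\lambda .$$
Taking $\lambda=1/(2c)$ gives a consequence for adapted $Y_j\in[0,c]$. With probability at least $1-2\delta$, for all $n$, each of $\sum_{j\le n}Y_j$ and $\sum_{j\le n}\mathbb E[Y_j\mid\text{past}]$ is at most twice the other plus $4c\log(1/\delta)$.

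**(D3) Talagrand's inequality** (Klein and Rio, 2005). Let $X_i$ be independent centered random vectors, and let $T$ be a bounded symmetric set. Suppose $|t^\top X_i|\le c$ and $\sum_i\operatorname{Var}(t^\top X_i)\le v$ for all $t\in T$. With probability at least $1-\delta$, the variable $Y=\sup_{t\in T}\sum_it^\top X_i$ satisfies
$$Y\lesssim\mathbb EY+\sqrt{v\log(1/\delta)}+c\log(1/\delta).$$

**(D4) Gaussian comparison.** If $A\preceq A'$, every convex function has mean under $\mathcal N(0,A)$ at most its mean under $\mathcal N(0,A')$. To see this, add an independent $\mathcal N(0,A'-A)$ vector and apply Jensen's inequality.

**(D5) The sigmoid.** Since $|\operatorname{sig}''|\le\operatorname{sig}'$, we have $\operatorname{sig}'(x)\le\exp(|x-y|)\operatorname{sig}'(y)$. The KL divergence between Bernoulli laws with logits $x$ and $y$ is at most $\frac12(x-y)^2$ times the maximum of $\operatorname{sig}'$ between $x$ and $y$.
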